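# Oblivious Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy optimization is regarded as harder than supervised learning because the law of its samples moves with the parameter. This paper shows that the dependence can be removed exactly. For every policy class with known likelihoods, the expected return is the mean of a random function whose law does not depend on the parameter. The function can be evaluated at adaptively chosen points, in an unknown environment, with at most one trajectory per evaluation on average. Under the standard assumptions it is mean-square smooth on the whole parameter space, with dimension-free constants. Every algorithm for such stochastic objectives therefore applies to reinforcement learning with its guarantee unchanged. Re-evaluation costs trajectories only in proportion to the distance moved, at a rate we prove optimal. REINFORCE turns out to be the exact gradient of one such function. This yields an $\tilde{\mathcal O}(1/\epsilon^3)$ trajectory complexity for policies with discontinuous scores, including ReLU policies with noisy inputs, for which the Hessian aided estimator is biased.

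## 1. Introduction

In model-free reinforcement learning (RL), an agent improves a parameterized policy by running it in an environment whose dynamics it does not know. The scarce resource is the number of trajectories. REINFORCE (Williams, 1992) turns each trajectory into an unbiased gradient, and the standard analysis of stochastic gradient ascent then gives an $\epsilon$-approximate first-order stationary point ($\epsilon$-FOSP) after $\mathcal O(1/\epsilon^4)$ trajectories (Ghadimi and Lan, 2013).

Supervised learning has a much larger toolbox, because there a sample is a whole function of the parameter. It can be differentiated, stored, and evaluated again elsewhere. Variance reduction (Defazio et al., 2014; Fang et al., 2018), line search and empirical risk minimization all rely on this.

A trajectory, by contrast, is tied to the policy that produced it. Shen et al. (2019) call such objectives *non-oblivious* and identify this property as the reason that supervised techniques do not carry over. Their Hessian Aided Policy Gradient (HAPG) reaches $\mathcal O(1/\epsilon^3)$ by integrating a stochastic Hessian between two iterates. Later methods reach the same rate with importance weights (Xu et al., 2020; Zhang et al., 2021; Paczolay et al., 2026). Each of these repairs one operation: the difference of gradients at two points chosen before the sample is drawn. This leaves open whether non-obliviousness is a real obstacle, and what it costs.

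**Contributions.** We show that policy optimization is an oblivious problem in disguise.

1. *An exact reduction* (Theorem 4.1, Corollary 4.1). We construct an unbiased, mean-square smooth random objective on all of $\mathbb R^d$. It can be evaluated at any number of adaptively chosen points, at an expected cost of at most one trajectory each. We need no simulator seed, state reset or bound on importance weights, and actions may be discrete. A variant makes every realization uniformly smooth (Proposition 4.1).
2. *The price of non-obliviousness* (Theorem 4.1, Proposition 4.2). With horizon $H$ and score bound $G$, reusing a sample at distance $\rho$ costs $\mathcal O(\min\{1,G\sqrt H\rho\})$ trajectories, and this is optimal. Any deterministic solver can thus be run on one fixed surrogate, paying for the length of its path instead of its iterations (Corollary 4.2).
3. *The HAPG rate for policies without a Hessian* (Theorem 4.2). Unweighted REINFORCE gradients, coupled by our construction, find an $\epsilon$-FOSP with $\tilde{\mathcal O}(1/\epsilon^3)$ trajectories when the score is Lipschitz only in mean. The earlier guarantees we know of give $\mathcal O(1/\epsilon^4)$ for this class.

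**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, $y_+=\max\{y,0\}$, and $\mathbb V[X]=\mathbb E\|X-\mathbb EX\|^2$. All spaces are standard Borel, and all maps and decision rules are measurable.

## 2. Preliminaries

A trajectory is $\tau=(s_1,a_1,\dots,s_H,a_H,s_{H+1})$. For $\theta\in\mathbb R^d$, the policy has a known density $\pi_\theta(a|s)$ with respect to a $\sigma$-finite measure $\nu$. The unknown transition law $\mathcal P$ may depend on the entire history. The law of $\tau$ is $p_\theta(\tau)\mu(d\tau)$, where

$$p_\theta(\tau):=\prod_{h=1}^H\pi_\theta(a_h|s_h),\qquad \mu(d\tau):=\mathcal P(ds_1)\prod_{h=1}^H\nu(da_h)\,\mathcal P(ds_{h+1}|s_1,\dots,a_h).$$

The agent can compute $p_\theta$ but does not know $\mu$. We write $\mathbb E_\theta$ for expectation under $p_\theta\mu$. Given a return $\mathcal R(\tau)$, such as $\sum_h\gamma^hr(s_h,a_h)$, the objective is

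$$J(\theta):=\mathbb E_\theta[\mathcal R(\tau)].$$

An $\epsilon$-FOSP satisfies $\|\nabla J(\theta)\|\le\epsilon$. The trajectory score and the squared Hellinger distance are

$$\mathbf S_\theta:=\nabla\log p_\theta,\qquad \mathrm{Hel}^2(\theta,\theta'):=\int(\sqrt{p_\theta}-\sqrt{p_{\theta'}})^2d\mu .$$

### 2.1. Oblivious Objectives

An objective is *oblivious* if $F(\theta)=\mathbb E_z[f(\theta;z)]$ and the law of the *seed* $z$ does not depend on $\theta$. An *oblivious algorithm* draws independent seeds and queries the value and gradient of $f(\cdot;z)$, for any stored seed, at adaptively chosen points. We call the problem $(\sigma_0,\ell_0)$-*regular* if, for all $\theta,\theta'$, we have $\mathbb E\nabla f(\theta;z)=\nabla F(\theta)$ and

$$\mathbb V[\nabla f(\theta;z)]\le\sigma_0^2,\qquad \mathbb E\|\nabla f(\theta;z)-\nabla f(\theta';z)\|^2\le\ell_0^2\|\theta-\theta'\|^2 .$$

The last condition is mean-square smoothness. For a regular problem with initial gap at most $\Delta$, and for $\epsilon\le\sigma_0$, SPIDER (Fang et al., 2018) attains $\mathbb E\|\nabla F\|\le\epsilon$ with $\mathcal O(\Delta\ell_0\sigma_0/\epsilon^3+\sigma_0^2/\epsilon^2)$ queries.

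Our seeds are Poisson processes, about which we use the following facts (Kingman, 1993). Restrictions to disjoint sets are independent. A restriction to a set of finite mass consists of a Poisson number of i.i.d. points. For a process $z$ with intensity $m$ and $g\in L^1(m)\cap L^2(m)$,

$$\mathbb E\sum_zg=\int g\,dm,\qquad \mathbb V\Big[\sum_zg\Big]=\int\|g\|^2dm. \tag{1}$$

For scalar $g$, whenever the integral converges absolutely,

$$\log\mathbb E\exp\Big(\sum_zg\Big)=\int(e^g-1)\,dm. \tag{2}$$

## 3. Methodology

A *seed of size* $n>0$ is a Poisson process $z$ of pairs $(\tau,u)$, $u>0$, with intensity $n\,\mu(d\tau)\,du$. Its law involves no policy. The parameter $\theta$ sees the points under the graph of its density, and each point has a *margin*:

$$A_\theta:=\{(\tau,u):u<p_\theta(\tau)\},\qquad x_\theta(\tau,u):=\log\frac{p_\theta(\tau)}u .$$

The substitution $u=p_\theta(\tau)e^{-x}$ shows that

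$$\iint_{A_\theta}g(\tau,x_\theta)\,du\,d\mu=\mathbb E_\theta[g(\tau,X)], \tag{3}$$

where $X$ is a standard exponential variable independent of $\tau$. So $A_\theta$ contains $\mathrm{Poisson}(n)$ on-policy trajectories with independent exponential margins.

Summing their returns gives a function that jumps whenever a point enters or leaves $A_\theta$. At that moment, however, the point has margin zero. Weighting by a power of the margin removes the jump, and it adds no bias because the margin is independent of the trajectory. For $k\in\{1,2\}$ we define

$$f_k(\theta;z):=\frac1n\sum_{(\tau,u)\in z\cap A_\theta}\mathcal R(\tau)\,\frac{x_\theta(\tau,u)^k}{k!}. \tag{4}$$

The corresponding gradients are

$$\nabla f_1=\frac1n\sum_{z\cap A_\theta}\mathcal R\,\mathbf S_\theta,\qquad \nabla f_2=\frac1n\sum_{z\cap A_\theta}\mathcal R\,x_\theta\,\mathbf S_\theta. \tag{5}$$

The seed is infinite and its intensity is unknown, so it cannot be drawn in advance. Algorithm 1 reveals only the part that is needed. Here $G$ is the Lipschitz constant of $\log\pi_\theta$, and the policy $\pi^+$, with product density $p^+$, is defined in Section 3.1. If no such $G$ is available, the first branch is always used.

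---

**Algorithm 1** Querying a seed of size $n$ at $\theta$

**state:** earlier queries $\Theta$ and stored points $Z$, both initially empty

1. If $\Theta=\emptyset$, set $c=1$. Otherwise let $\theta'\in\Theta$ be nearest to $\theta$ and set $c=6G\sqrt H\|\theta-\theta'\|$.
2. Generate proposals $(\tau,u)$, each with its own independent $U$ uniform on $(0,1)$:
   - **if** $c\ge1$, run $\pi_\theta$ for $\mathrm{Poisson}(n)$ trajectories and set $u=Up_\theta(\tau)$;
   - **if** $0<c<1$, run $\pi^+$ for $\mathrm{Poisson}(nc)$ trajectories and set $u=p_{\theta'}(\tau)+Uc\,p^+(\tau)$.
3. Add to $Z$ the proposals with $\max_{\vartheta\in\Theta}p_\vartheta(\tau)\le u<p_\theta(\tau)$, where an empty maximum is $0$.
4. Add $\theta$ to $\Theta$. Compute (4) and (5) from $Z\cap A_\theta$.

---

**Remark 3.1.** *By (3) and (5), $\nabla f_1$ is exactly REINFORCE with a Poisson batch. Thus REINFORCE is itself a reparameterization gradient, even for discrete actions. Similarly, for twice differentiable policies,*
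$$\nabla^2f_2=\frac1n\sum_{z\cap A_\theta}\mathcal R\,\big(\mathbf S_\theta\mathbf S_\theta^\top+x_\theta\nabla^2\log p_\theta\big).$$
*Averaging out the margins gives the Hessian estimator of HAPG in its whole-return form.*

**Remark 3.2.** *The $j$-th query to a seed takes $\mathcal O(nj)$ passes of the policy over a trajectory, in expectation. Methods that query each seed a bounded number of times keep a cost linear in $d$.*

### 3.1. Extrapolation for Nearby Queries

When $\theta$ is close to $\theta'$, the set $A_\theta\setminus A_{\theta'}$ is thin, and on-policy proposals would rarely hit it. We therefore exaggerate the change of policy:

$$\pi^+:=\pi_{\theta'}+\lambda(\pi_\theta-\pi_{\theta'}),\qquad \lambda:=\frac3{2c},\qquad p^+(\tau):=\prod_h\pi^+(a_h|s_h).$$

Lemma 4.2 shows that $\pi^+/\pi_{\theta'}\in[1/2,3/2]$. Hence $\pi^+$ is a policy, and its actions can be drawn by rejection from $\pi_{\theta'}$ without touching the environment.

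### 3.2. Variance Reduction without a Hessian

If the score has jumps, the variance of a gradient difference is proportional to the distance and not to its square. We compensate by comparing iterates at all dyadic distances. For $t\ge1$, let $t^-$ be $t$ with its lowest nonzero binary digit cleared. With a fresh seed $z_t$ of size $n_t$ at each step, set $\mathbf g^0=\nabla f_1(\theta^0;z_0)$ and

$$\mathbf g^t=\mathbf g^{t^-}+\nabla f_1(\theta^t;z_t)-\nabla f_1(\theta^{t^-};z_t),\qquad \theta^{t+1}=\theta^t+\eta\frac{\mathbf g^t}{\|\mathbf g^t\|}. \tag{6}$$

The parameter update also applies at $t=0$, and the step is zero if $\mathbf g^t=0$. Likelihoods decide which trajectories are kept, but no gradient carries a weight.

## 4. Convergence Analysis

We first prove that the reduction is exact and regular, and then derive its consequences.

**Assumption 4.1** (bounded return). *$|\mathcal R(\tau)|\le B$ for all $\tau$.*

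**Assumption 4.2** (bounded score). *The densities $\pi_\theta(a|s)$ are positive and $\theta\mapsto\log\pi_\theta(a|s)$ is $G$-Lipschitz. For each $\theta$ and $\mu$-almost every $\tau$, every $\log\pi_\theta(a_h|s_h)$ is differentiable at $\theta$.*

**Assumption 4.3** (Lipschitz score). *We use one of two forms.*

*(a) Pointwise: $\log\pi_\theta(a|s)$ is twice differentiable and $\|\nabla^2\log\pi_\theta(a|s)\|\le L$.*

*(b) In mean: for all $h,\theta,\theta'$,*
$$\mathbb E_\theta\|\nabla\log\pi_\theta(a_h|s_h)-\nabla\log\pi_{\theta'}(a_h|s_h)\|\le L\|\theta-\theta'\|.$$

**Remark 4.1.** *Assumptions 4.1, 4.2 and 4.3(a) hold in the setting of Shen et al. (2019). Form (b) is weaker. Consider a softmax policy with logits $\sum_jc_{aj}(\langle\theta_j,\mathbf y\rangle+\xi_j)_+$ and fixed bounded $c_{aj}$. Let the state be $(\mathbf y,\xi)$, with $\mathbf y$ bounded and each $\xi_j$ of bounded density given $\mathbf y$ and the past. The score is bounded, and it changes by $\mathcal O(\|\theta-\theta'\|)$ if the activation patterns at $\theta$ and $\theta'$ agree. They disagree with probability $\mathcal O(\|\theta-\theta'\|)$. So (b) holds, while (a) fails in general.*

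Throughout, let

$$\sigma:=BG\sqrt H,\qquad M:=BGH,\qquad \ell:=BH(G^2+L).$$

**Lemma 4.1** (score moments). *Under Assumptions 4.1 and 4.2, $\nabla J(\theta)=\mathbb E_\theta[\mathcal R\,\mathbf S_\theta]$ and*

$$\mathbb E_\theta\|\mathbf S_\theta\|^2\le HG^2,\qquad \mathbb E_\theta\|\mathbf S_\theta\|^4\le3H^2G^4,\qquad \mathrm{Hel}(\theta,\theta')\le\tfrac12G\sqrt H\|\theta-\theta'\|.$$

*Proof.* We have $|\pi_{\theta+\mathbf v}-\pi_\theta|\le(e^{G\|\mathbf v\|}-1)\pi_\theta$, and likewise for $p_\theta$ with $HG$ in place of $G$. This justifies differentiation under the integral. We obtain the formula for $\nabla J$, and find that the per-step scores $\psi_h=\nabla\log\pi_\theta(a_h|s_h)$ are martingale differences.

Their partial sums $\mathbf V_h$ therefore satisfy $\mathbb E\|\mathbf V_h\|^2\le hG^2$. Square the inequality $\|\mathbf V_{h+1}\|^2\le\|\mathbf V_h\|^2+G^2+2\langle\mathbf V_h,\psi_{h+1}\rangle$ and take expectations to get
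$$\mathbb E\|\mathbf V_{h+1}\|^4\le\mathbb E\|\mathbf V_h\|^4+(6h+1)G^4.$$
Summing over $0\le h<H$ gives the fourth moment.

Finally, let $\mathbf v=\theta-\theta'$. Along the segment $\theta'+\alpha\mathbf v$, the function $\sqrt p$ is absolutely continuous. By Fubini's theorem its derivative is $\frac12\sqrt p\,\langle\mathbf S,\mathbf v\rangle$ for almost every $(\alpha,\tau)$. Minkowski's integral inequality gives the last bound. □

**Lemma 4.2** (domination). *Under Assumption 4.2, if $0<c<1$, then $\pi^+/\pi_{\theta'}\in[1/2,3/2]$ and $p_\theta\le p_{\theta'}+c\,p^+$ for every trajectory.*

*Proof.* Let $\rho=\|\theta-\theta'\|$, so that $G\rho<1/6$ and $\lambda=1/(4G\sqrt H\rho)>1$. Put $y_h=\pi_\theta(a_h|s_h)/\pi_{\theta'}(a_h|s_h)-1$. Then $|y_h|\le e^{G\rho}-1\le2G\rho$, so $|\lambda y_h|\le1/(2\sqrt H)$. This proves the first claim.

Let $Y=\sum_hy_h$. Since $y-y^2\le\log(1+y)\le y$ for $|y|\le1/2$,
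$$p_\theta/p_{\theta'}\le e^Y,\qquad p^+/p_{\theta'}\ge e^{\lambda Y-1/4}.$$
If $Y\le0$, then $p_\theta\le p_{\theta'}$. Otherwise convexity gives $e^Y-1\le(e^{\lambda Y}-1)/\lambda$, and hence $p_\theta-p_{\theta'}\le e^{1/4}p^+/\lambda\le c\,p^+$. □

**Lemma 4.3** (exact simulation). *Consider any adaptive rule that queries any number of seeds. Its queries and stored points under Algorithm 1 have the same joint law as in the following ideal experiment: independent seeds are drawn in advance, and querying $z$ at $\theta$ reveals $z\cap A_\theta$. In that experiment, given the history, the unrevealed parts of the seeds are independent Poisson processes with their original intensities on the unrevealed regions.*

*Proof.* We prove the last statement by induction on the number of queries. Condition on the history and on the rule's own randomness. This fixes the next seed, its revealed region $D$, and the next point $\theta$. By the induction hypothesis, the restrictions of the seed to $A_\theta\setminus D$ and to the complement of $A_\theta\cup D$ are independent Poisson processes. The query reveals the first and leaves the law of the second, and of all other seeds, unchanged. This completes the induction.

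It remains to check that Algorithm 1 also adds a fresh Poisson process of intensity $n\,d\mu\,du$ on $A_\theta\setminus D$. In the first branch, the proposals are Poisson on $A_\theta$ with intensity $np_\theta\,d\mu\cdot du/p_\theta$. In the second, they are Poisson on the band $\{p_{\theta'}\le u<p_{\theta'}+cp^+\}$ with intensity $ncp^+d\mu\cdot du/(cp^+)$. By Lemma 4.2 this band contains $A_\theta\setminus A_{\theta'}$, and hence $A_\theta\setminus D$. In both branches, step 3 restricts the proposals to $A_\theta\setminus D$. If $c=0$, that set is empty. □

We can now prove the main result.

**Theorem 4.1** (oblivious representation). *Let Assumption 4.1 hold, and let $z$ be a seed of size $n$.*

*(i) For every policy class, all $\theta,\theta'$ and $k\in\{1,2\}$, we have $\mathbb Ef_k(\theta;z)=J(\theta)$ and*
$$\mathbb V[f_k(\theta;z)]\le\frac{6B^2}n,\qquad \mathbb V[f_k(\theta;z)-f_k(\theta';z)]\le\frac{4kB^2}n\,\mathrm{Hel}^2(\theta,\theta'). \tag{7}$$
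*Algorithm 1 answers adaptive queries exactly, with at most $n$ trajectories per query in expectation.*

*(ii) Under Assumption 4.2, a query at distance $\rho$ from an earlier query to the same seed uses at most $n\min\{1,6G\sqrt H\rho\}$ trajectories in expectation, given the past. The functions $f_k(\cdot;z)$ are almost surely locally Lipschitz. At each $\theta$, (5) holds almost surely, $\mathbb E\nabla f_k=\nabla J$, and $\mathbb V[\nabla f_k]\le k\sigma^2/n$.*

*(iii) If Assumption 4.3(a) also holds, then $f_2(\cdot;z)$ is almost surely continuously differentiable on $\mathbb R^d$, $J$ is $\ell$-smooth, and for all $\theta,\theta'$,*
$$\mathbb E\|\nabla f_2(\theta;z)-\nabla f_2(\theta';z)\|^2\le(1+3/n)\,\ell^2\|\theta-\theta'\|^2.$$

*Proof.* **Values.** The mean and the first variance bound follow from (1), (3) and $\mathbb EX^j=j!$. For the second bound, let $w_t(u)=(\log(t/u))_+^k/k!$. A direct computation gives $\int_0^\infty(\partial_tw_t(u))^2du=k/t$. For $p\ge p'\ge0$, Minkowski's inequality yields
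$$\|w_p-w_{p'}\|_{L^2(du)}\le\int_{p'}^p\sqrt{k/t}\,dt=2\sqrt k\,(\sqrt p-\sqrt{p'}).$$
Square this, integrate against $\mathcal R^2d\mu$, and apply (1) to obtain (7). Exactness is Lemma 4.3. The trajectory counts in (i) and (ii) are the Poisson means in Algorithm 1.

**Gradients.** On a ball $\|\theta\|\le D$ we have $p_\theta\le e^{HGD}p_0$, so the union of the corresponding sets $A_\theta$ has finite mass. Almost surely, therefore, (4) is on every ball a finite sum of Lipschitz functions $\mathcal R\,(x_\theta)_+^k/(n\,k!)$. At a fixed $\theta$, almost surely no point has zero margin or a nondifferentiable likelihood. Since $\nabla x_\theta=\mathbf S_\theta$, we get (5). The mean and variance follow from (1), (3) and Lemma 4.1, using $\mathbb EX=1$ and $\mathbb EX^2=2$.

**Smoothness.** Under Assumption 4.3(a), each $(x_\theta)_+^2$ is continuously differentiable, and so is $f_2$. Let $\mathbf v=\theta-\theta'$. Along the segment $\theta'+\alpha\mathbf v$, the summand $\mathcal R\,x_+\mathbf S$ is Lipschitz in $\alpha$, with almost everywhere derivative
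$$\mathcal R\,\big(\mathbf 1\{x>0\}\langle\mathbf S,\mathbf v\rangle\mathbf S+x_+\nabla^2\log p\cdot\mathbf v\big). \tag{8}$$
Fix $\alpha$. By (3) and Lemma 4.1, the norm of (8) in $L^1(d\mu\,du)$ is at most $B(HG^2+HL)\|\mathbf v\|=\ell\|\mathbf v\|$. Its norm in $L^2(d\mu\,du)$ is at most
$$B(\sqrt3HG^2+\sqrt2HL)\|\mathbf v\|\le\sqrt3\,\ell\|\mathbf v\|.$$
Integrate over $\alpha$ and apply (1). The gradient difference has a mean of norm at most $\ell\|\mathbf v\|$ and variance at most $3\ell^2\|\mathbf v\|^2/n$. □

**Corollary 4.1** (transfer). *Let Assumptions 4.1, 4.2 and 4.3(a) hold. Suppose an oblivious algorithm achieves some guarantee with $Q$ queries on every $(\sqrt2\sigma,2\ell)$-regular problem with mean $J$. Then it achieves the same guarantee in the RL problem with at most $Q$ trajectories in expectation.*

*Proof.* Run it on $f_2$ with $n=1$ and apply Theorem 4.1. □

The guarantee may concern stationarity, constrained optimality, or global optimality under additional structure of $J$. For example, unmodified SPIDER recovers the rate of HAPG.

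The next corollary uses a single seed for the entire optimization. It is proved in Appendix 6.2.

**Corollary 4.2** (one surrogate for every solver). *Let Assumptions 4.1, 4.2 and 4.3(a) hold, let $0<\epsilon\le BG$ and $\delta\in(0,1)$, and set*
$$n=\frac{128\sigma^2}{\epsilon^2}\Big(d\log\Big(5+\frac{340DH\ell}\epsilon\Big)+\log\frac2\delta\Big).$$
*With probability at least $1-\delta$, $\|\nabla f_2(\theta;z)-\nabla J(\theta)\|\le\epsilon$ for all $\|\theta\|\le D$. Any solver whose queries to $f_2(\cdot;z)$ form a path of length at most $\Lambda$ uses at most $n(1+6G\sqrt H\Lambda)$ trajectories in expectation, whatever its number of iterations.*

Some supervised results require every loss to be bounded and smooth. This can also be arranged, at the price of an exponentially small evaluation error (Appendix 6.3).

**Proposition 4.1** (uniformly smooth losses). *Let Assumptions 4.1, 4.2 and 4.3(a) hold, and let $\beta\ge2$. There is an oblivious representation $J=\mathbb E\bar f(\cdot;z)$ such that, almost surely and for all $\theta$,*
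$$|\bar f|\le4B,\qquad \|\nabla\bar f\|\le4\beta M,\qquad \|\nabla^2\bar f\|\le4B(\beta HL+2\beta^2H^2G^2).$$
*Each adaptive query for these three quantities can be answered with at most two trajectories in expectation. The expected errors are $\mathcal O(2^{-\beta})$ times the respective bounds.*

Both the Hellinger bound and the cost of reuse are optimal up to constants (Appendix 6.4).

**Proposition 4.2** (lower bounds).

*(i) Fix any dynamics and any $\theta,\theta'$. Let the return be $BY$, where $Y$ is a terminal sign whose conditional mean is unknown. Every unbiased estimator of $J(\theta)-J(\theta')$ that uses $N$ trajectories of these two policies has variance at least $B^2\mathrm{Hel}^2(\theta,\theta')/N$ when the sign is fair.*

*(ii) For all $G,H,\Lambda$ and $n\ge256$, there are a policy class satisfying Assumptions 4.2 and 4.3(a) with $L=G^2$, and points on a path of length at most $\Lambda$, with the following property. Suppose a procedure, running arbitrary policies, estimates $J$ at each point with mean squared error at most $B^2/n$ whenever Assumption 4.1 holds. Then in some environment it uses at least $\frac n{96}\max\{1,G\sqrt H\Lambda/8\}$ trajectories in expectation.*

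By (i), a single seed is, for all pairs of policies at once, within a constant factor of the best such estimator tailored to each pair.

We finally turn to policies that have no Hessian.

**Lemma 4.4** (coupled REINFORCE gradients). *Under Assumptions 4.1, 4.2 and 4.3(b), $J$ is $2\ell$-smooth and*
$$\mathbb V[\nabla f_1(\theta;z)-\nabla f_1(\theta';z)]\le4M\ell\|\theta-\theta'\|/n.$$

*Proof.* Use primes for quantities at $\theta'$, and let $\rho=\|\theta-\theta'\|$. The difference equals $\frac1n\sum_zg$, where $g=\mathcal R\,(\mathbf 1\{u<p\}\mathbf S-\mathbf 1\{u<p'\}\mathbf S')$. We have
$$\int\|g\|\,du\le B\big(\min\{p,p'\}\|\mathbf S-\mathbf S'\|+(p-p')_+\|\mathbf S\|+(p'-p)_+\|\mathbf S'\|\big).$$
By Assumption 4.3(b), the first term in parentheses has $\mu$-integral at most $HL\rho$. Since $(p-p')_+\le2\sqrt p\,|\sqrt p-\sqrt{p'}|$, the Cauchy–Schwarz inequality and Lemma 4.1 bound the integral of the second by $HG^2\rho$. The third is symmetric.

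Thus $\iint\|g\|\le2\ell\rho$. As $\|g\|\le2M$, also $\iint\|g\|^2\le4M\ell\rho$. Both claims follow from (1). □

**Theorem 4.2.** *Let Assumptions 4.1, 4.2 and 4.3(b) hold, and let $\Delta>0$ bound $\sup J-J(\theta^0)$. Run (6) with*
$$\eta=\frac\epsilon{4\ell},\quad T=\Big\lceil\frac{16\Delta\ell}{\epsilon^2}\Big\rceil,\quad n_0=\frac{32\sigma^2}{\epsilon^2},\quad n_t=\frac{32KM}\epsilon(t-t^-),$$
*where $K=\lceil\log_2(T+1)\rceil$. For $\bar t$ uniform on $\{0,\dots,T-1\}$, we have $\mathbb E\|\nabla J(\theta^{\bar t})\|\le\epsilon$. The expected number of trajectories is at most*
$$\frac{32\sigma^2}{\epsilon^2}+\frac{64K^2MT}\epsilon=\tilde{\mathcal O}(1/\epsilon^3).$$

*Proof.* Let $\mathbf e^t=\mathbf g^t-\nabla J(\theta^t)$. Both $\theta^t$ and $\theta^{t^-}$ are determined before $z_t$ is drawn, and they are at most $\eta(t-t^-)$ apart. Given the past, $\mathbf e^t-\mathbf e^{t^-}$ therefore has mean zero. By Lemma 4.4 its variance is at most
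$$\frac{4M\ell\eta(t-t^-)}{n_t}=\frac{\epsilon^2}{32K}.$$
Iterating $t\mapsto t^-$ reaches $0$ in at most $K$ steps, and $\mathbb E\|\mathbf e^0\|^2\le\epsilon^2/32$. Hence $\mathbb E\|\mathbf e^t\|^2\le\epsilon^2/16$ for all $t<T$.

We have $\langle\nabla J(\theta^t),\mathbf g^t/\|\mathbf g^t\|\rangle\ge\|\nabla J(\theta^t)\|-2\|\mathbf e^t\|$, so smoothness gives
$$J(\theta^{t+1})\ge J(\theta^t)+\eta\|\nabla J(\theta^t)\|-2\eta\|\mathbf e^t\|-\ell\eta^2.$$
This also holds when $\mathbf g^t=0$. Summing and taking expectations,
$$\mathbb E\|\nabla J(\theta^{\bar t})\|\le\frac\Delta{\eta T}+\frac\epsilon2+\ell\eta\le\epsilon.$$

Each seed after the first is queried twice. For each $j<K$, at most $T/2^j$ indices $1\le t<T$ have $t-t^-=2^j$. So $\sum_t(t-t^-)\le KT$, and the trajectory count follows from Theorem 4.1(i). □

## 5. Related Work

### 5.1. Common Randomness and Reparameterization

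Two oblivious representations are classical. The first fixes the randomness of a simulator, as in trajectory trees (Kearns et al., 1999) and PEGASUS (Ng and Jordan, 2000). It requires simulator access and is discontinuous for discrete actions. The second uses importance weights against a fixed reference law (Rubinstein and Shapiro, 1993). It is smooth, but its variance can grow exponentially with the horizon and with the distance from the reference. The bounds of Theorem 4.1 are uniform over $\mathbb R^d$.

Sampling under the graph of a density by thinning goes back to Lewis and Shedler (1979). Sharing one Poisson process among many distributions is the idea behind the constructions of Maddison et al. (2014), Li and El Gamal (2018), and Angel and Spinka (2019). These couplings are unweighted, so the squared differences they produce scale with total variation, which is of first order in $\|\theta-\theta'\|$. To our knowledge, the margin weights that make this second order, and the simulation at a cost proportional to distance, are new.

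Continuous relaxations of discrete sampling (Jang et al., 2017; Maddison et al., 2017) are smooth but biased. L'Ecuyer (1990) and Parmas and Sugiyama (2021) give common frameworks for score and pathwise estimators. The power weights in Appendix 6.3 are adapted from those of the Poisson–Dirichlet distribution (Pitman and Yor, 1997).

### 5.2. Variance Reduced Gradient in RL

Papini et al. (2018) and Xu et al. (2020) assume a bound on the variance of importance weights. Shen et al. (2019) avoid weights by using Hessians, an approach developed for general stochastic optimization by Arjevani et al. (2020). Zhang et al. (2021) control the weights by truncating the steps.

The closest result is that of Paczolay et al. (2026). They obtain a mean-square smooth *pair* of gradients by sampling from a mixture of two policies. Both policies must be known before the sample is drawn, and the law of the sample depends on them. Theorem 4.1 provides one function for all parameters and for arbitrary adaptive queries. Neither Hessian estimates nor mean-square smoothness cover Theorem 4.2, as Appendix 6.1 shows.

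The dyadic recursion (6) follows multilevel Monte Carlo (Giles, 2008), nested variance reduction (Zhou et al., 2018), and the tree estimators of private optimization (Asi et al., 2021; Arora et al., 2023). The normalized step is that of SPIDER and HAPG.

## Conclusion and Future Work

Non-obliviousness does not restrict which stochastic optimization algorithms can be used for policy search. Its effect is that evaluating an old sample at a new point costs trajectories, at an optimal rate of order $G\sqrt H$ per unit distance and at most one per query on average.

We do not lower the exponent $3$ for smooth policies, and we report no experiments. The reduction needs computable policy likelihoods, and its arithmetic grows quadratically in the number of queries to one seed. It remains open whether this growth can be made nearly linear, and whether Proposition 4.1 holds with no evaluation error.

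## 6. Appendix

### 6.1. Why the Hessian Estimator Fails for ReLU Policies

Let $H=1$, let $s$ be uniform on $[-1,1]$, and let the return be the action $a\in\{0,1\}$. Take $\pi_\theta(1|s)=\varsigma((\theta-s)_+)$, where $\varsigma$ is the logistic function. Assumptions 4.1, 4.2 and 4.3(b) hold. For $|\theta|<1$, direct integration gives $J''(\theta)=\frac12\varsigma'(\theta+1)>0$. The Hessian estimator exists almost surely, but its mean has the wrong sign:
$$\tfrac12\int_{-1}^\theta\varsigma''(\theta-s)\,ds=\tfrac12\big(\varsigma'(\theta+1)-\tfrac14\big)<0.$$
Moreover, the score of $a=1$ jumps by $1/2$ when $\theta$ crosses $s$. A same-trajectory gradient difference therefore has second moment of order $|\theta-\theta'|$. Importance weights tend to $1$ as $\theta'\to\theta$, so they do not restore mean-square smoothness.

### 6.2. Proof of Corollary 4.2

The trajectory count follows by summing the bound of Theorem 4.1(ii). We prove the uniform error bound by a covering argument.

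Fix $\theta$ and a unit vector $\mathbf v$, and let $g=\mathcal R\,(x_\theta)_+\langle\mathbf S_\theta,\mathbf v\rangle$. By (3), $\iint|g|^j\le j!\,\sigma^2M^{j-2}$ for $j\ge2$. By (2), for $0\le\zeta\le1/(2M)$,
$$\log\mathbb E\exp\big(\zeta n\langle\nabla f_2-\nabla J,\mathbf v\rangle\big)\le n\sum_{j\ge2}\zeta^j\sigma^2M^{j-2}\le2n\zeta^2\sigma^2.$$
The choice $\zeta=\epsilon/(16\sigma^2)$ is admissible because $\epsilon\le BG$. It shows that the inner product exceeds $\epsilon/4$ with probability at most $q:=\exp(-n\epsilon^2/(128\sigma^2))$. Using a $1/2$-net of the sphere, $\|\nabla f_2-\nabla J\|\le\epsilon/2$ at $\theta$, except with probability $5^dq$.

Next let $\rho=\epsilon/(34H\ell)$, which is at most $1/(HG)$. Within distance $\rho$ of $\theta$, the margin of each point is at most $y:=x_\theta+1$. By (8), $\nabla f_2$ is Lipschitz on this ball with constant $\frac{H\ell}n\sum_{y>0}(1+y)$. The values $y$ form a Poisson process of intensity $ne^{1-y}dy$, so (2) gives
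$$\log\mathbb E\exp\Big(\tfrac12\sum_{y>0}(1+y)\Big)=ne(2\sqrt e-1)\le7n.$$
The Lipschitz constant is thus at most $16H\ell$, except with probability $e^{-n}\le q$. When both events hold, the error on the ball is at most $\epsilon/2+17H\ell\rho=\epsilon$.

At most $(1+2D/\rho)^d$ such balls cover $\{\|\theta\|\le D\}$. The total failure probability is at most $2(5+10D/\rho)^dq=\delta$. □

### 6.3. Proof of Proposition 4.1

Take a seed of size $2$, with points $(\tau_i,u_i)$. Define
$$t_i=\frac{2u_i}{p_\theta(\tau_i)},\qquad w_i=t_i^{-\beta},\qquad W=\sum_iw_i,\qquad \bar f(\theta;z)=\frac1\kappa\cdot\frac{\sum_iw_i\mathcal R(\tau_i)}{1+W},$$
where $\kappa=\mathbb E[W/(1+W)]$.

For each $\theta$, the $t_i$ form a unit-rate Poisson process on $(0,\infty)$, marked by independent on-policy trajectories. So $W<\infty$ almost surely, $\kappa$ depends only on $\beta$, and $\mathbb E\bar f=J$. Since $W\ge1$ whenever some $t_i\le1$, we have $\kappa\ge(1-e^{-1})/2>1/4$.

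On any ball, $w_i$ and its first two derivatives are bounded by a common multiple of the value of $w_i$ at $\theta=0$. We may therefore differentiate term by term. Let $Q$ give mass $w_i/(1+W)$ to point $i$, and the remaining mass to a dummy point with zero return and zero score. Write $\tilde{\mathcal R}$ and $\tilde{\mathbf S}$ for the return and score centered under $Q$. Then $\kappa\bar f=\mathbb E_Q\mathcal R$ and
$$\kappa\nabla\bar f=\beta\,\mathbb E_Q[\tilde{\mathcal R}\,\mathbf S],\qquad \kappa\nabla^2\bar f=\beta\,\mathbb E_Q[\tilde{\mathcal R}\,\nabla\mathbf S]+\beta^2\,\mathbb E_Q[\tilde{\mathcal R}\,\tilde{\mathbf S}\tilde{\mathbf S}^\top].$$
The three bounds follow from $\mathbb E_Q|\tilde{\mathcal R}|\le B$, $|\tilde{\mathcal R}|\le2B$, $\|\mathbf S\|\le HG$, $\mathbb E_Q\|\tilde{\mathbf S}\|^2\le H^2G^2$ and $\|\nabla\mathbf S\|\le HL$.

To answer a query, run Algorithm 1 and evaluate these formulas on all stored points. This changes $Q$ in total variation by at most the total weight $W_{\rm out}$ of the unrevealed points. Each formula expands into a fixed number of products of at most three expectations of bounded quantities. Its error is therefore $\mathcal O(W_{\rm out})$ times its stated bound. Every unrevealed point has $t_i\ge2$. By Lemma 4.3, given the history, $\mathbb EW_{\rm out}\le\int_2^\infty t^{-\beta}dt\le2^{1-\beta}$. □

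### 6.4. Proof of Proposition 4.2

**(i)** Let $\varphi=(p_\theta-p_{\theta'})/(p_\theta+p_{\theta'})$, with $0/0=0$, and let
$$I=\int\varphi^2(p_\theta+p_{\theta'})\,d\mu\ \ge\ \mathrm{Hel}^2(\theta,\theta').$$
Give $Y$ the conditional mean $\alpha\varphi(\tau)$, where $|\alpha|\le1$. Then $J(\theta)-J(\theta')=\alpha BI$. The likelihood ratio of the data against $\alpha=0$ is $\prod_i(1+\alpha\varphi(\tau_i)Y_i)$, even if the policies are chosen adaptively.

For an unbiased estimator $\hat J$, comparing the coefficients of $\alpha$ gives $\mathbb E_0[\hat J\sum_i\varphi(\tau_i)Y_i]=BI$. Under $\alpha=0$, the sum has mean zero and second moment at most $NI$. The Cauchy–Schwarz inequality yields $\mathbb V_0[\hat J]\ge B^2I/N$.

**(ii)** Let each action be $\theta+\xi/G$, where $\theta\in\mathbb R$ and $\xi$ is standard logistic. The score is bounded by $G$ and its derivative by $G^2/2$. Put $w=8/(G\sqrt H)$ and $\theta_j=jw$ for $0\le j\le\lfloor\Lambda/w\rfloor$. The *cell* of a trajectory is the index of the $\theta_j$ nearest to its average action. By Chebyshev's inequality, a trajectory of $\pi_{\theta_j}$ misses cell $j$ with probability at most $\pi^2/48<1/4$.

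Fix signs $\omega_j$ and let $\alpha=8/\sqrt n\le1/2$. In cell $j$, let the return be $BY$, where the sign $Y$ has mean $\alpha\omega_j$. This is an MDP whose state stores the time and the running sum of the actions. We have $\omega_jJ(\theta_j)\ge\alpha B/2=4B/\sqrt n$. By Markov's inequality, the sign of the estimate at $\theta_j$ equals $\omega_j$ with probability at least $15/16$.

Flipping $\omega_j$ changes only the law of $Y$ in cell $j$, by a Kullback–Leibler divergence of $\alpha\log\frac{1+\alpha}{1-\alpha}\le3\alpha^2$ per visit. Let $N_j$ be the number of visits to that cell. The chain rule and the data processing inequality give
$$3\alpha^2\,\mathbb EN_j\ \ge\ \tfrac78\log15\ >\ 2.$$
Hence $\mathbb EN_j\ge n/96$. There are at least $\max\{1,\Lambda/w\}$ cells, and summing over them completes the proof. □
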